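# Evolving Monotone Boolean Functions to Constant Error via Simple Genetic Programming: A Dichotomy for Restriction-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple GP systems equipped with AND and OR are known to evolve conjunctions and disjunctions. We ask which other targets they can evolve. We consider RLS-GP and the (1+1) GP with subtree deletion over $n$ variables. They start from the empty tree, use a fresh uniform training set of polynomial size in each iteration, and have a tree size limit of at least $n$ or no limit.

For every class of monotone functions that is closed under fixing variables, and with irrelevant variables allowed, we determine the threshold between the constant generalisation errors that suitable parameters reach in polynomial time and those that no parameters reach. It equals the error to which the class can be approximated by trees of bounded size, which blind search also attains. We further prove that for every constant $\varepsilon<1/2$ there are read-once DNF formulas and threshold functions on which reaching error $\varepsilon$ takes $\exp(n^{\Omega(1)})$ iterations.

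The proofs rest on two new results. The first shows that subtree deletion makes the GP system forget its variables when small sets of them cannot overturn the majority label. The second shows that every monotone function far from all functions of few variables has a restriction of this kind.

## 1 Introduction

Tree-based Genetic Programming (GP) searches for a program by modifying syntax trees at random and keeping those that behave well on a training set [13]. Its appeal is that the user supplies only the components, and the system is expected to discover how to combine them. A basic task for the theory of GP is to determine the target functions for which this expectation is justified.

For Boolean targets, the available analyses treat one function at a time. Mambrini and Oliveto [15] and Lissovoi and Oliveto [14] proved that GP systems using only AND evolve conjunctions efficiently. They also obtained negative results for parity, and for evolving conjunctions exactly when negated literals are present. Doerr, Lissovoi and Oliveto [7] allowed both AND and OR, with the aim of modelling an unknown target composed of the two operators. They added subtree deletion and a tree size limit to RLS-GP, and showed that it evolves the conjunction of $n$ variables with small generalisation error from polynomial training sets. Their journal article [8] also covers disjunctions and negated literals, and asks about more complex targets and about removing the size limit. Conjunctions and parity have recently been analysed for Cartesian GP as well [4]. None of these works considers a target that needs both AND and OR.

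Learning theory provides lower bounds for classes that no algorithm can evolve in Valiant's model. These include shallow monotone formulas [9] and, by a recent result, monotone DNF [10]. Such bounds say nothing about easy targets, for instance a fixed threshold function. Failure on an easy target has to be derived from the behaviour of the GP system itself.

In this paper, we analyse the system of [7, 8] and its (1+1) GP variant on entire classes of targets. We use uniformly resampled training sets of polynomial size, the empty initial tree, and a size limit $\ell\ge n$. All lower bounds also hold without a size limit, and with or without negated literals.

Our main result concerns monotone functions, which are the constants together with the functions expressible by AND, OR and positive literals. Let $\mathcal C$ be a class of monotone functions that is closed under fixing variables to constants. Let $\alpha(\mathcal C)$ be the infimum of the errors to which all its members can be approximated using a bounded number of variables. The terminal set may contain variables on which the target does not depend. Theorem 10 states the following for constant $\varepsilon$.

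- If $\varepsilon>\alpha(\mathcal C)$, then suitably configured GP systems generate a tree of error at most $\varepsilon$ in polynomial time on every target in $\mathcal C$.
- If $\varepsilon<\alpha(\mathcal C)$, then no polynomial bound holds for the class, whichever polynomial training set size and limit $\ell\ge n$ are used.

The first statement is elementary and does not need selection. The second therefore shows that, for these classes and at constant error, selection never turns a superpolynomial runtime into a polynomial one. For example, monotone DNF formulas of bounded width can be evolved to any constant error, while read-once DNF formulas cannot.

We also prove lower bounds that do not rely on irrelevant variables. For each constant $\varepsilon<1/2$, there are read-once DNF formulas and unweighted threshold functions on which error $\varepsilon$ requires $\exp(n^{\Omega(1)})$ iterations (Theorem 8). In contrast, read-once formulas can be learned from uniform examples in polynomial time [18]. More generally, consider any Boolean target whose mean is bounded away from $1/2$ and whose variables all have vanishing influence. With high probability, the GP systems do not beat the best constant prediction in polynomial time (Theorem 9). A bias of GP towards the majority class is well known empirically [2]. Our results show that an arbitrarily small constant imbalance can suffice.

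The main obstacle is that the tree might grow, or slowly accumulate useful variables, until it escapes from the constant prediction. Earlier bounds on bloat for ORDER and MAJORITY [6] concern fitness functions that depend only on the sequence of leaves, so they do not apply here. We show that subtree deletion keeps the tree small, and that all but two of its variables are replaced long before any particular variable is likely to be drawn again (Theorem 2). To apply this to arbitrary classes, we prove a structural lemma on restrictions of monotone functions (Lemma 11), using the decision tree inequality of O'Donnell, Saks, Schramm and Servedio [17].

## 2 Preliminaries

Programs are binary trees with function set $F=\{\mathrm{AND},\mathrm{OR}\}$. The terminal set $L$ is either $\{x_1,\dots,x_n\}$ or $\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$, and all results hold for both choices. We identify a tree $X$ with the function it computes, and write $|X|$ for its number of leaves.

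For a target $h:\{0,1\}^n\to\{0,1\}$ and a uniform input $x$, let
$$\mu=\Pr[h(x)=1],\qquad P(X)=\Pr[X(x)=1],\qquad \operatorname{err}(X)=\Pr[X(x)\ne h(x)].$$
The last quantity is the *generalisation error* of $X$.

An *operation* is one application of HVL-Prime with subtree deletion [7].

**Algorithm 1: one operation on a tree $X$.**

1. Draw a type from {INS, DEL, SUB}, a literal $l\in L$ and a function $f\in F$, independently and uniformly. If $X$ is empty, return the leaf $l$.
2. For INS, select a uniform node $v$. Put in its place an $f$-node whose children are $v$ and $l$, in random order.
3. For DEL, select a uniform node $v$. Unless $v$ is the root, replace its parent by its sibling.
4. For SUB, select a uniform leaf and relabel it with $l$.

We say that the operation *draws* the variable of $l$. Nodes keep their identity while they remain in the tree.

**Algorithm 2: the GP system with training set size $s\ge1$ and size limit $\ell$.** Start with the empty tree $X$, which is worse than any other tree, and repeat the following.

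1. Obtain an offspring $X'$ from $X$ by $k$ operations. Here $k=1$ for RLS-GP, and $k\sim1+\mathrm{Poisson}(1)$ for the (1+1) GP.
2. Sample $s$ independent uniform inputs.
3. Replace $X$ by $X'$ if $|X'|\le\ell$ and $X'$ makes at most as many mistakes on these inputs as $X$.

For a constant $c>0$, a *$c$-bounded GP system* is either algorithm with $s\le n^c$ and $n\le\ell\le\infty$. A tree is *generated* if it occurs as an offspring. Our lower bounds concern all generated trees, so they hold for every termination rule.

Exchanging AND and OR maps runs on $h$ to runs on the *dual* target $1-h(\bar x_1,\dots,\bar x_n)$, and preserves all probabilities and errors. In lower bounds we may therefore assume that $\mu\le1/2$.

We use the following standard form of the Chernoff bound.

**Lemma 1.** *Let $Z_1,\dots,Z_t\in[0,M]$ be an adapted sequence, and let $E_i$ be the expectation of $Z_i$ given the past. For every $E>0$,*
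$$\Pr\Big[\sum_i E_i\ge E\ \text{ and }\ \sum_i Z_i\le E/2\Big]\le e^{-E/(8M)}.$$

*Proof.* Since $2^{-z}\le1-z/2$ on $[0,1]$, the partial products of $2^{-Z_i/M}e^{E_i/(2M)}$ form a supermartingale. Apply Markov's inequality and $(1-\ln2)/2>1/8$. ∎

We also need some facts about Boolean functions [16]. Let $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $\hat g(S)=E[g\chi_S]$. Parseval's identity states that $\sum_S\hat g(S)^2=E[g^2]$. For every set $U$ of variables,
$$E[g\mid x_U]=\sum_{S\subseteq U}\hat g(S)\chi_S(x).\tag{1}$$

The *influence* $\operatorname{Inf}_i(g)$ is the probability that flipping $x_i$ changes $g$. If $g$ takes values $\pm1$, then $|\hat g(S)|\le\operatorname{Inf}_i(g)$ for $i\in S$. If it is also monotone, then $\hat g(\{i\})=\operatorname{Inf}_i(g)$. A *$j$-junta* is a function of at most $j$ variables. A *restriction* of $g$ is obtained by fixing some variables, possibly none, to constants. We write $\lg$ for the binary logarithm.

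## 3 Misleading sets of variables

Fix a constant $\gamma\in(0,1/2)$. We call a set $U$ of variables *misleading* if
$$\Pr[h=1\mid x_U=y]\le 1/2-\gamma\qquad\text{for every assignment }y.$$
Subsets of misleading sets are misleading. No tree over such a set is better than the constant $0$, whose error is $\mu$. The next theorem shows that a lower bound follows once a *random* set of variables is misleading, even though the variables in the tree are subject to selection.

**Theorem 2.** *For every constant $\delta\in(0,1/4]$ there is an $a>0$ such that the following holds for all constants $c,\gamma$, all sufficiently large $n$, and every target $h$. Let $W=\lceil n^\delta\rceil$. Let $p$ be the probability that a set of $3W$ independent uniform draws of variables can be extended by at most two variables to a set that is not misleading. Then, for every $t$, a $c$-bounded GP system generates a tree of error less than $\mu$ within $t$ iterations with probability at most*
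$$t\,\big(p+e^{-n^a}\big).$$

We first identify moves that selection accepts with constant probability. We then show that these moves shrink large trees and remove old variables from small trees. Throughout this section, $n$ is sufficiently large and
$$\kappa=\frac1{140},\qquad K=\frac{280}{\kappa},\qquad \nu=\frac1{5K},\qquad N_0=(\lg n)^{16K},\qquad N_1=\lceil n^{\delta/2}\rceil .$$
We make no attempt to optimise these constants.

An iteration is *exceptional* if the offspring has more than $N_1$ leaves, or if the variables of parent and offspring together do not form a misleading set. Lemmas 3, 5, 6 and 7 concern the *stopped run*. It follows Algorithm 2 until the first exceptional iteration, where it enters an absorbing state $\dagger$ that has no leaves. Since $N_1<\ell$, the size limit plays no role in the stopped run. We define
$$Y(X)=s\,(\operatorname{err}(X)-\mu),\qquad Y(\dagger)=0.$$

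The following moves are *safe*:

- at a given node, inserting an AND with a literal whose variable is *fresh*, that is, absent from the tree;
- deleting a given child of an OR node;
- deleting a given non-root node, if this changes the output on at most a $1/(2s)$ fraction of all inputs.

A move *happens* in an iteration if it is the only operation performed, and either the offspring is accepted or the run stops.

**Lemma 3.** *Let $X$ be a non-empty current tree of the stopped run, and let $Y=Y(X)$.*

*(a) We have $2\gamma sP(X)\le Y\le sP(X)$.*

*(b) Each safe move happens in the next iteration with probability at least $\kappa/|X|$.*

*(c) The expected value of $Y$ after the next iteration is at most $Y-\kappa\gamma Y/|X|+(\sqrt Y+1)/\gamma$.*

*Proof.* We have $\operatorname{err}(X)-\mu=E[X(1-2h)]$. The variables of $X$ form a misleading set, so the conditional expectation of $1-2h$ given these variables lies in $[2\gamma,1]$. This proves (a).

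For (b), at least half of the variables are fresh. The move is thus proposed as the only operation with probability at least $\frac1e\cdot\frac13\cdot\frac12\cdot\frac1{2|X|}\cdot\frac12\ge2\kappa/|X|$. It remains to show that a non-exceptional offspring $X'$ is accepted with probability at least $1/2$.

For the first two kinds of move, $X'\le X$ pointwise. On a sampled input where the trees differ, $X'$ is then correct with probability at least $1/2$. Hence $X'$ is correct on at least half of these inputs with probability at least $1/2$. For the third kind, the trees agree on the whole sample with probability at least $1/2$.

For (c), consider a non-exceptional offspring with $\Delta=Y(X')-Y>0$. The difference between the numbers of sampled mistakes has mean $\Delta$. By the argument for (a), its variance is at most $s(P(X)+P(X'))\le(2Y+\Delta)/(2\gamma)$. Chebyshev's inequality gives
$$\Delta\cdot\Pr[X'\text{ is accepted}]\le\min\Big\{\Delta,\ \frac{Y}{\gamma\Delta}+\frac1{2\gamma}\Big\}\le\frac{\sqrt Y+1}{\gamma}.$$
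On the other hand, a safe insertion at the root halves $P(X)$. When it happens, either the run stops or $Y$ decreases by $sE[(X-X')(1-2h)]\ge\gamma sP(X)$. In both cases the decrease is at least $\gamma Y$. Together with (b), this proves (c). ∎

A large tree need not offer enough safe deletions to outweigh the insertions. We will show that insertions quickly create further safe deletions.

Let $v$ and $w$ be nodes, neither of which lies in the subtree of the other. We call $w$ *conjoined to $v$ at distance $d$* if their lowest common ancestor is $d$ steps above $w$, and these $d$ ancestors of $w$ are all AND nodes. A leaf conjoined to $v$ is a *guard* of $v$. If a guard is false, the output does not depend on the value of $v$. Deleting $v$ has the same effect as replacing it by a constant. Hence deleting $v$ is safe once $v$ has
$$m=\lceil\lg(2s)\rceil$$
guards with distinct variables.

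An *$H$-site* of $v$ is a proper ancestor of $v$, or a node conjoined to $v$ at distance at most $H$. An AND insertion at an $H$-site creates a guard at distance at most $H+1$.

**Lemma 4.** *Consider any tree with $N$ leaves, where $N$ is sufficiently large. Let $q=\lfloor N^{1/(8K)}\rfloor$ and $M=q^{7K}$. There are $H\in\{1,2q^3\}$ and a set $\Pi$ of at least $KN/4$ pairs $(u,v)$, with $u$ a leaf in the subtree of $v$, such that:*

1. *each $u$ is the first entry of at most $K$ pairs, and each $v$ is the second entry of at most $M$ pairs;*
2. *each second entry $v$ is a child of an OR node or has at least $Hq^3$ $H$-sites.*

*Proof.* Call a node *shallow* if its depth is less than $2q^3$. The path of a leaf runs from the root to that leaf, including both.

Suppose that at least $N/2$ leaves are not shallow. Set $H=1$, and pair each such leaf with the $K$ lowest nodes on its path. Each of these nodes has at least $q^3$ proper ancestors and is paired with at most $2^K$ leaves, as required.

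Otherwise, set $H=2q^3$. A *cluster* is a maximal connected set of AND nodes. It is *big* if it contains at least $3q^6$ shallow nodes. A shallow leaf is *plain* if its path meets no big cluster.

We first treat plain leaves. Let $f(j)$ be the maximum, over all nodes $v$, of the number of plain leaves reached from $v$ by a downward path with at most $j$ OR nodes. If $v$ is an AND node, such a path leaves the cluster of $v$ at one of at most $6q^6$ nodes, each of which is a leaf or an OR node. Therefore $f(0)\le6q^6$ and $f(j)\le12q^6f(j-1)$, which gives $f(K-1)\le(12q^6)^K$.

Discard the plain leaves with fewer than $K$ OR ancestors. There are at most $f(K-1)=o(N)$ of them. Pair every other plain leaf with the $K$ lowest nodes on its path that are children of OR nodes. Each node is used at most $f(K-1)$ times.

We now treat the other shallow leaves. At each depth, at most $N/q^4$ nodes have more than $q^4$ leaves in their subtree. Discard the shallow leaves that are fewer than $K$ steps below such a node. There are at most $2^K\cdot2q^3\cdot N/q^4=o(N)$ of them. Pair each remaining leaf $u$ with the $K$ lowest nodes on its path, and let $v$ be one of these nodes.

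The path of $u$ meets a big cluster, and at least $3q^6-q^4\ge Hq^3$ shallow nodes of this cluster lie outside the subtree of $v$. The cluster is connected, so it contains a proper ancestor of $v$. Each of these shallow nodes is therefore a proper ancestor of $v$ or is conjoined to $v$ at distance less than $H$.

In total, at least $N/2-o(N)$ leaves receive $K$ pairs each. Every node is used at most $(12q^6)^K+2^K\le M$ times. ∎

**Lemma 5.** *Suppose that the current tree has $N\ge N_0$ leaves. There is an integer $T$ with $1\le T\le N^{1-\nu}$, determined by the tree, such that the change $\Delta$ in the number of leaves over the next $2T$ iterations satisfies*
$$E\big[e^{\lambda(\Delta+T/2)}\big]\le1\qquad\text{for all }0<\lambda\le1/T.$$
*In particular, $E[\Delta]\le-T/2$.*

*Proof.* Take $q,M,H,\Pi$ from Lemma 4, and let $T=\lfloor N/(Hq^2)\rfloor$. Then $T\le N^{1-\nu}$ and $M=o(T)$. Also $m=o(q)$, since $q\ge\lfloor\lg^2n\rfloor$.

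Let $X_t$ be the state after $t$ further iterations, and call the leaves of $X_0$ *original*. Let $\sigma$ be the first time at which at least $7T$ original leaves are gone or more than $6T$ operations have been performed. For $t<\sigma$ we have $N/2\le|X_t|\le2N$. Original leaves never return, so every operation that contributed to such an $X_t$ was applied to a tree with at least $N/2$ leaves.

We will use the following estimate repeatedly. Before each operation, we may *watch* up to $r$ nodes, chosen according to the past. A *hit* occurs if an operation on a tree with at least $N/2$ leaves selects a watched node. The expected number of operations in $2T$ iterations is at most $4T$, so
$$\Pr[\text{some hit occurs}]\le4T\cdot\frac{2r}{N}\le\frac{8r}{Hq^2}.\tag{2}$$

A pair $(u,v)\in\Pi$ is *ready* if $u$ and $v$ are in the tree and deleting $v$ is safe. It is *spoilt* if, at some time $t$ with $T\le t<\min\{\sigma,2T\}$, the leaf $u$ is present but the pair is not ready. We claim that each pair is spoilt with probability $o(1)$, uniformly over the pairs.

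First watch $v$, its current sibling and its current children. By (2), a hit has probability $o(1)$. Without a hit, $v$ remains present as long as $u$ does. If $v$ was a child of an OR node, it also remains one, which proves the claim in that case.

Otherwise, fix $Hq^3$ $H$-sites of $v$. While $v$ is present, an ancestor remains a site unless one of its children is selected. A conjoined node $w$ remains a site unless an operation selects $w$, a child of $w$, or a node strictly between $w$ and its lowest common ancestor with $v$. Indeed, all other operations preserve or shorten the connecting path of AND nodes. We thus watch at most $H+2$ nodes for each site, and each site is hit with probability $O(q^{-2})$. By Markov's inequality, with probability $1-o(1)$ at most half of the sites are hit.

Suppose that $t<\sigma$, that $v$ is present, and that half of the sites remain. By Lemma 3(b), a safe insertion happens at one of them with probability at least $\kappa Hq^3/(4N)$. Over $T$ iterations these probabilities sum to $\Omega(q)$. By Lemma 1, the probability that these conditions hold throughout the first $T$ iterations and fewer than $m$ such insertions happen is $o(1)$.

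From its creation onwards, watch each of the first $m$ guards obtained in this way, together with the nodes strictly between it and its lowest common ancestor with $v$. These are at most $m(H+1)$ nodes, so a hit has probability $O(m/q^2)=o(1)$. Without a hit, these leaves keep their labels and remain guards while $v$ is present. Their variables are distinct, because each was fresh when it was inserted. This proves the claim.

By Markov's inequality, with probability $1-o(1)$ at most half of the pairs are spoilt. In that case, at each time $t$ with $T\le t<\min\{\sigma,2T\}$, the number of ready pairs is at least $KN/8-7KT\ge KN/10$.

Let $Z_t$ be the number of pairs $(u,v)$, ready at time $t$, for which the deletion of $v$ happens in the next iteration. Then $Z_t\le M$, and at least $Z_t$ original leaves disappear in that iteration. If $t<\sigma$ and at least $KN/10$ pairs are ready, the conditional expectation of $Z_t$ is at least $\frac{\kappa}{2N}\cdot\frac{KN}{10}=14$. If $\sigma>2T$, then $\sum_{t=T}^{2T-1}Z_t<7T$. Lemma 1 therefore gives
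$$\Pr[\sigma>2T]\le o(1)+e^{-14T/(8M)}=o(1).$$

Let $R$ be the number of operations in the $2T$ iterations. It is dominated by $2T+\mathrm{Poisson}(2T)$, so $R\le6T$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, at least $7T$ leaves disappear and at most $6T$ are added, so that $\Delta\le-T$. We always have $\Delta\le R$.

The exponential moments of $R/T$ are bounded. Using $e^z-1\le ze^z$, we obtain $E[(e^{\lambda(R+T/2)}-1)^2]=O(\lambda^2T^2)$ for $\lambda T\le1$. The Cauchy–Schwarz inequality on the event $\Delta>-T$ now yields
$$E\big[e^{\lambda(\Delta+T/2)}\big]-1\le-(1-o(1))\big(1-e^{-\lambda T/2}\big)+o(\lambda T)\le0.$$
The bound on $E[\Delta]$ follows from Jensen's inequality. ∎

A standard exponential drift argument in the style of Hajek [12] turns this into a bound on the tree size.

**Lemma 6.** *(a) From any state, the stopped run reaches a state with fewer than $N_0$ leaves within $8N_1$ iterations with probability at least $1/2$.*

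*(b) Let $4N_0\le A\le N_1$. From a state with fewer than $N_0$ leaves, an offspring with more than $A$ leaves occurs within $t$ iterations with probability at most $t\,e^{-\Omega(A^\nu)}$.*

*Proof.* Divide the run into phases. A phase starting with at least $N_0$ leaves lasts for the $2T$ iterations given by Lemma 5. Every other phase lasts for one iteration.

Until a phase starts with fewer than $N_0$ leaves, the number of leaves plus a quarter of the elapsed iterations is a non-negative supermartingale at phase boundaries. The expected number of iterations until then is at most $4N_1$. Markov's inequality gives (a).

For (b), except with probability $te^{-\Omega(A)}$, no $\lceil2A^{1-\nu}\rceil$ consecutive iterations beginning among the first $t$ contain more than $A/8$ operations. Assume this. An offspring with more than $A$ leaves can then occur only in a phase that starts with at least $A/2$ leaves.

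Before the first such phase, consider the last boundary with fewer than $N_0$ leaves. The next boundary has at most $N_0+A/8\le3A/8$ leaves. From there, the sizes at boundaries stay in $[N_0,A/2)$ until they reach $A/2$ or more.

In this range, Lemma 5 with $\lambda=A^{\nu-1}$ shows that $e^{\lambda|X|}$ is a supermartingale at phase boundaries. For each of the at most $t$ starting times, such a climb thus has probability at most $e^{-\lambda A/8}=e^{-A^\nu/8}$. ∎

We next show that a small tree forgets its variables. Two leaves are exempt because a contradiction $x_i\wedge\bar x_i$ may persist.

**Lemma 7.** *Suppose that the current state has fewer than $N_0$ leaves, and let $V$ be its set of variables. With probability $1-o(1)$, at some time within the next $N_1$ iterations at most two leaves carry variables from $V$.*

*Proof.* Let $A=4N_0$, and call a leaf *old* if its variable is in $V$. A *disturbance* is a draw of a variable from $V$, or an offspring with more than $A$ leaves. By Lemma 6(b), a disturbance occurs within $N_1$ iterations with probability at most
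$$2N_1N_0/n+N_1e^{-\Omega(A^\nu)}=o(1),$$
since $A^\nu\ge\lg^3n$. Before the first disturbance, the number of old leaves cannot increase.

Suppose that no disturbance has occurred and that at least three old leaves remain. We describe a round of $O(A\log n)$ iterations. It ends successfully as soon as a disturbance occurs or the number of old leaves decreases.

Let $Y^*=(4A/(\kappa\gamma^2))^2$. While $Y\ge Y^*$, Lemma 3(c) bounds the expected next value of $Y$ by $(1-\kappa\gamma/(2A))Y$. Initially $Y\le s$. As in multiplicative drift analysis [5], it follows that within $\lceil2A\ln(2s)/(\kappa\gamma)\rceil$ iterations, with probability at least $1/2$, the round succeeds or reaches $Y<Y^*$.

In the latter case, $sP(X)<Y^*/(2\gamma)$. Let $r=\lceil\lg(Y^*/\gamma)\rceil=O(\log\log n)$. We show that at most $r+1$ safe moves now make the round succeed.

If an old leaf has an OR ancestor, delete the child of that ancestor whose subtree contains the leaf. Otherwise, $X$ computes the conjunction of its old literals with a function that does not depend on $V$. If two old literals are complementary, delete a third old leaf, which leaves the output unchanged.

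In the remaining case, perform $r$ safe insertions at the root. Unless a disturbance occurs, this yields $P(X)\le1/(2s)$. Deleting an old leaf now only turns outputs $0$ into $1$, and at most doubles $P(X)$. It is therefore safe.

By Lemma 3(b), each round succeeds with probability at least
$$\tfrac12(\kappa/A)^{r+1}=e^{-O((\log\log n)^2)}.$$
After at most $N_0$ successes, either a disturbance has occurred or at most two old leaves remain. This takes $n^{o(1)}=o(N_1)$ iterations in expectation. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* The offspring of a non-exceptional iteration has error at least $\mu$. It thus suffices to bound the probability that the stopped run stops within $t$ iterations. By Lemma 6(b), an offspring with more than $N_1$ leaves occurs with probability at most $te^{-\Omega(N_1^\nu)}$.

Now fix an iteration $i\le t$. If $i>W$, the preceding $W$ iterations contain $\Omega(n^{\delta/2})$ disjoint blocks of length $9N_1$. By Lemmas 6(a) and 7, each block has the following property with probability at least $1/3$, whatever happened before: at some time in the block, all but at most two variables of the tree have been drawn within the block.

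A variable can enter the tree only by being drawn. Hence, except with probability $e^{-\Omega(n^{\delta/2})}$, all but at most two variables of the parent and offspring of iteration $i$ were drawn in iterations $\max\{1,i-W\},\dots,i$. For $i\le W$ this is trivially true.

These iterations contain at most $3W$ operations, except with probability $e^{-\Omega(W)}$. The variables drawn are independent and uniform regardless of selection, and we may pad them to exactly $3W$ draws. So the run stops in iteration $i$ because of a set that is not misleading with probability at most $p+e^{-\Omega(n^{\delta/2})}$. A union bound over $i$ proves the theorem for any positive $a<\nu\delta/2$. ∎

## 4 Unbalanced target functions

In this section, we apply Theorem 2 to targets that may depend on all $n$ variables. A DNF formula is *read-once* if no variable occurs in it twice. Such a formula has at most $n$ leaves, so it respects every size limit that we consider.

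**Theorem 8.** *There is an absolute constant $a>0$ with the following property. For every constant $\varepsilon\in[0,1/2)$, there are a sequence of monotone read-once DNF formulas and a sequence of threshold functions $[x_1+\dots+x_n\ge\theta_n]$ on which, for every constant $c$ and all sufficiently large $n$, every $c$-bounded GP system behaves as follows. With probability at least $1-e^{-n^a}$, all trees generated in the first $e^{n^a}$ iterations have error greater than $\varepsilon$.*

*Proof.* Choose $\mu_0\in(\varepsilon,1/2)$, and set $\gamma=(1/2-\mu_0)/2$ and $\delta=1/4$. We give targets with $\mu\to\mu_0$ for which every set of $3W+2=O(n^{1/4})$ variables is misleading. Theorem 2 then applies with $p=0$, and the claim follows after decreasing $a$.

For the threshold function, let $\theta_n=n/2+z\sqrt n/2$, where a standard normal variable exceeds $z$ with probability $\mu_0$. Fixing $O(n^{1/4})$ variables changes the sum by $o(\sqrt n)$. By the central limit theorem, $\mu$ and all the relevant conditional probabilities are $\mu_0+o(1)$, uniformly.

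For the formula, let $r_w=\lceil2^w\ln(1/\mu_0)\rceil$, and let $w$ be maximal with $wr_w\le n$. Then $2^w=\Theta(n/\log n)$. Let $h$ be the conjunction of $r_w$ disjoint clauses of $w$ variables each, so that $\mu=(1-2^{-w})^{r_w}\to\mu_0$.

After $j=O(n^{1/4})$ variables are fixed, at least $r_w-j$ clauses are untouched. The conditional probability of $h=1$ is thus at most $(1-2^{-w})^{r_w-j}=\mu_0+o(1)$. The dual of $h$ is the required DNF formula, a tribes function in the sense of Ben-Or and Linial [1]. ∎

The next theorem requires neither monotonicity nor any particular structure.

**Theorem 9.** *For all constants $c,\gamma>0$ there is an $\eta>0$ with the following property. Suppose that $h:\{0,1\}^n\to\{0,1\}$ satisfies $|\mu-1/2|\ge2\gamma$ and $|\hat h(S)|\le\eta$ for all $S\ne\emptyset$. Then, with probability $1-o(1)$, a $c$-bounded GP system generates no tree of error less than $\min\{\mu,1-\mu\}$ within $n^c$ iterations.*

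*Proof.* By duality, assume that $\mu\le1/2-2\gamma$. Choose an integer $D>4(c+2)$, set $\delta=1/(8D)$, and choose $\eta$ with $(3+2^{D+2})\eta\le\gamma/3$. Let $U$ be the set given by $w=3W$ independent uniform draws.

Let $g$ be one of the $O(n^2)$ functions obtained from $h$ by fixing at most two variables. Its mean is within $3\eta$ of $\mu$, and $|\hat g(S)|\le4\eta$ for $S\ne\emptyset$. By (1), any assignment to $U$ changes its mean by at most $\sum_{\emptyset\ne S\subseteq U}|\hat g(S)|$. We split this sum into three parts.

First consider the sets with $|S|>D$. We have $\Pr[S\subseteq U]\le(w/n)^{|S|}$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{|S|=d}|\hat g(S)|\le n^{d/2}$. The expected contribution of these sets is therefore at most $\sum_{d>D}(w/\sqrt n)^d=O(n^{-D/4})$. It exceeds $\gamma/3$ with probability $O(n^{-D/4})$.

Second, the sets with $|S|\le D$ and $|\hat g(S)|\le n^{-1/4}$ contribute at most $(w+1)^Dn^{-1/4}=o(1)$.

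Third, by Parseval's identity at most $\sqrt n$ sets remain, and they involve at most $D\sqrt n$ variables. The set $U$ contains $D$ or more of these variables with probability at most $(wD/\sqrt n)^D=O(n^{-D/4})$. Otherwise, these sets contribute at most $2^D\cdot4\eta$.

By a union bound over $g$, except with probability $O(n^{2-D/4})=o(n^{-c})$, all the conditional means are at most $\mu+\gamma\le1/2-\gamma$. Thus $p=o(n^{-c})$, and Theorem 2 applies. ∎

The condition on the Fourier coefficients holds whenever all influences tend to zero. This includes every monotone function that is invariant under a transitive group of permutations of its $n$ variables, since Parseval's identity bounds its influences by $n^{-1/2}$.

## 5 Classes of monotone functions

Let $\mathcal C$ be a non-empty class of monotone Boolean functions, each on finitely many variables, that is closed under restrictions. A member of $\mathcal C$ can be used as a target whenever $n$ is at least its number of variables. The other variables are then irrelevant. Two functions are *$\varepsilon$-close* if they differ on at most an $\varepsilon$ fraction of the inputs. We define
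$$\alpha(\mathcal C)=\inf\{\varepsilon\ge0:\ \text{for some }j,\text{ every }h\in\mathcal C\text{ is }\varepsilon\text{-close to a }j\text{-junta}\}.$$
Constant functions show that $\alpha(\mathcal C)\le1/2$.

**Theorem 10.** *Let $\mathcal C$ be as above, and let $\varepsilon\in[0,1/2]$ be a constant.*

*(i) Suppose that $\varepsilon>\alpha(\mathcal C)$ and $n\le\ell\le n^{O(1)}$. Consider the (1+1) GP with any $s$, or RLS-GP with $s=O(\log n)$. There is a constant $c$ such that, on every target $h\in\mathcal C$ with at most $n$ variables, a tree of error at most $\varepsilon$ is generated within $n^c$ iterations with probability $1-o(1)$.*

*(ii) Suppose that $\varepsilon<\alpha(\mathcal C)$. For every constant $c$ there is a fixed $h\in\mathcal C$ such that, as $n\to\infty$, every $c$-bounded GP system generates a tree of error at most $\varepsilon$ within $n^c$ iterations with probability only $o(1)$.*

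Since the target in (ii) is fixed, the theorem also excludes runtime bounds $C(h)\,n^{O(1)}$ with an arbitrary factor $C(h)$ and an exponent independent of $h$.

To prove (ii), we have to find misleading sets in an arbitrary class. A function that is far from juntas may be balanced, and fixing variables to unbalance it may create variables of large influence. The following lemma overcomes this difficulty. Call a Boolean function *$r$-one-sided* if there is a value that it takes with probability strictly greater than $1/2$ under every assignment to at most $r$ variables.

**Lemma 11.** *For all $\varepsilon\in[0,1/2)$, $\xi>0$ and $r\in\mathbb N$, there is a $j$ such that every monotone function $h$ satisfies at least one of the following.*

1. *It is $(\varepsilon+\xi)$-close to a $j$-junta.*
2. *It has an $r$-one-sided restriction that takes each value with probability greater than $\varepsilon$.*

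*Proof.* In this proof, functions take values $\pm1$. Write $b(g)=E[g]$ and $I(g)=\max_i\operatorname{Inf}_i(g)$. Let $\beta=1-2\varepsilon$ and $A=2^r$. Call a restriction $g$ of $h$ *open* if $|b(g)|<\beta$. We may assume that $h$ is open, since otherwise it is $\varepsilon$-close to a constant.

Suppose that the second alternative fails. By (1), fixing at most $r$ variables changes $b(g)$ by at most $A\,I(g)$. No open restriction is $r$-one-sided, so
$$|b(g)|\le A\,I(g)\qquad\text{for every open }g.\tag{3}$$
Let $\eta>0$ be the minimum of $I(g)$ over the open restrictions.

*Step 1: a decision tree of expected depth $O(1/\eta)$.* Starting from any open restriction, repeatedly query a variable of maximum influence until the current restriction is no longer open. We claim that this standard greedy procedure makes at most $D/\eta$ queries in expectation, where $D=8(A+1)^2$.

Let $\Psi$ be the convex function with $\Psi(0)=\Psi'(0)=0$ and $\Psi''(z)=\eta/(\eta+|z|)^2$. Then $|\Psi'|\le1$, so $0\le\Psi\le1$ on $[-1,1]$. By monotonicity, a query changes the current mean $b$ to $b\pm I(g)$, each with probability $1/2$. By (3) and the definition of $\eta$,
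$$I(g)\ge d:=\frac{\eta+|b|}{A+1}.$$
On $[b-d,b+d]$ we have $\Psi''\ge\eta/(4(\eta+|b|)^2)$. By convexity, the expected increase of $\Psi(b)$ is at least
$$\frac{\Psi(b+d)+\Psi(b-d)}2-\Psi(b)\ge\frac{d^2}{2}\cdot\frac{\eta}{4(\eta+|b|)^2}=\frac\eta D.$$
The total increase is at most $1$, which proves the claim.

It now suffices to show that $\eta\ge\eta_0$ for some $\eta_0>0$ depending only on $r$ and $\varepsilon$. To see this, apply the procedure to $h$ and label each leaf of the decision tree with its majority value. The error is at most $\varepsilon$. By Markov's inequality, truncation at depth $\lceil D/(\eta_0\xi)\rceil$ adds at most $\xi$ to the error. The truncated tree has a bounded number of variables.

For the rest of the proof, assume that $\eta$ is sufficiently small in terms of $r$ and $\varepsilon$. Implicit constants depend only on these two parameters. Fix an open restriction $g$ with $I(g)=\eta$. We will contradict (3).

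*Step 2: many variables have influence comparable to $\eta$.* We use the two-function inequality of [17, Theorem 3.2]. If a decision tree computes a $\pm1$-valued function $f$ and queries $x_i$ with probability $\pi_i$, then every $\pm1$-valued $g$ satisfies
$$\operatorname{Cov}(f,g)\le\sum_i\pi_i\operatorname{Inf}_i(g).$$

Take the tree of Step 1 for $g$, labelled with majority values. Then $E[fg]\ge\beta$, so $\operatorname{Cov}(f,g)\ge\beta-A\eta\ge\beta/2$. Also, $\sum_i\pi_i\le D/\eta$.

Let $\theta=\beta/(4D)$ and $B=\{i:\operatorname{Inf}_i(g)\ge\theta\eta\}$. The variables outside $B$ contribute at most $\beta/4$ to the right-hand side, and each variable in $B$ contributes at most $\eta$. Hence
$$|B|\ge\beta/(4\eta).$$

*Step 3: some of these variables barely interact.* Fix an integer $R>(6A+1)/\theta$. Call a set $S$ *heavy* if $|S|\le R+1$ and $|\hat g(S)|\ge2^{-R}\eta$. Two distinct variables *interact* if a heavy set contains both.

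Hypercontractivity [16, Chapter 9] states that every $\{0,1\}$-valued function $\varphi$ satisfies
$$\sum_S\rho^{|S|}\hat\varphi(S)^2\le E[\varphi]^{2/(1+\rho)}\qquad(0\le\rho\le1).$$
Apply this with $\rho=1/9$ to $\varphi=(g|_{x_i=1}-g|_{x_i=0})/2$. By monotonicity, this function is $\{0,1\}$-valued. Its mean is at most $\eta$, and its Fourier coefficients are $\hat g(S\cup\{i\})$ for $i\notin S$. Thus
$$\sum_{S\ni i,\ |S|\le R+1}\hat g(S)^2\le9^R\eta^{9/5}.$$
Each variable therefore interacts with $O(\eta^{-1/5})$ others. Moreover, a variable $i$ in a heavy set has $\hat g(\{i\})=\operatorname{Inf}_i(g)\ge2^{-R}\eta$. By Parseval's identity, only $O(\eta^{-2})$ variables interact with any other.

Draw $R$ elements of $B$ independently and uniformly. One draw equals or interacts with a given variable with probability $O(\eta^{4/5})$. So two of the draws coincide or interact with probability $O(\eta^{4/5})$. Some variable interacts with three of the draws with probability $O(\eta^{-2}\eta^{12/5})=O(\eta^{2/5})$.

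For small $\eta$, there is thus a set $J\subseteq B$ of size $R$ such that no two members of $J$ interact, and no variable interacts with more than two members of $J$.

*Step 4: the contradiction.* Obtain $g'$ from $g$ by fixing all variables in $J$ to $1$. No subset of $J$ with two or more elements is heavy. By (1) and (3),
$$b(g')=\sum_{S\subseteq J}\hat g(S)\ge-A\eta+R\theta\eta-\eta>5A\eta.$$
Also, $|b(g')|\le(A+2^R)\eta<\beta$, so $g'$ is open.

For $i\notin J$, at most four sets $S\cup\{i\}$ with $S\subseteq J$ are heavy. Hence
$$\operatorname{Inf}_i(g')=\sum_{S\subseteq J}\hat g(S\cup\{i\})\le4\eta+2^R\cdot2^{-R}\eta=5\eta.$$
This gives $b(g')>A\,I(g')$, contradicting (3). ∎

*Proof of Theorem 10.* We begin with (ii). Choose $\xi>0$ with $\varepsilon+\xi<\alpha(\mathcal C)$, and an integer $r$ with $3(r-1)/4>c$. Take $j$ from Lemma 11. Some member of $\mathcal C$ is not $(\varepsilon+\xi)$-close to any $j$-junta. It therefore has an $r$-one-sided restriction $h\in\mathcal C$ with $\min\{\mu,1-\mu\}>\varepsilon$.

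By duality, assume that $\mu<1/2$. Since $h$ has finitely many variables, there is a constant $\gamma>0$ such that every set containing at most $r$ of them is misleading. Apply Theorem 2 with $\delta=1/4$. The event defining $p$ requires at least $r-1$ of the $3W$ draws to be variables of $h$. Hence
$$p=O\big((W/n)^{r-1}\big)=o(n^{-c}).$$
With probability $1-o(1)$, every tree generated within $n^c$ iterations thus has error at least $\mu>\varepsilon$.

For (i), choose $\varepsilon'\in(\alpha(\mathcal C),\varepsilon)$ and $j$ such that every $h\in\mathcal C$ is $\varepsilon'$-close to a function of a set $J$ of at most $j$ variables. A best approximation on $J$ is the function $[E[h\mid x_J]\ge1/2]$, which is monotone. If it is not constant, it has a tree with at most $j2^j$ leaves. If it is constant, replace it by a conjunction or disjunction of $\lceil\lg(1/(\varepsilon-\varepsilon'))\rceil$ variables. In either case we obtain a tree $G$ of bounded size and error at most $\varepsilon$.

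For large $n$, any non-empty current tree can be turned into $G$ within the size limit by the following sequence of at most $|G|+2$ operations.

1. If the tree has more than one leaf, delete a leaf.
2. Insert an AND at the root, with a literal $z$ that occurs in $G$.
3. Delete the former root, so that only $z$ remains.
4. Build $G$ from $z$ by $|G|-1$ insertions.

Each operation is proposed with probability $\Omega(1/(\ell n))$. The (1+1) GP performs all of them in a single iteration with probability $n^{-O(1)}$.

For RLS-GP, each operation preserves the output on at least half of all inputs. In step 3, these are the inputs on which $z$ is false. In the other steps, they are the inputs on which the inserted or deleted literal takes the neutral value for its parent. Each offspring is thus accepted with probability at least $2^{-s}=n^{-O(1)}$.

In both cases, $G$ is generated from any state within a bounded number of iterations with probability $n^{-O(1)}$, uniformly in $h$. Polynomially many attempts succeed with probability $1-o(1)$. ∎

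The proof of (i) also works if every offspring within the size limit is accepted. By Hoeffding's inequality, a validation set of $\omega(\log n)$ inputs identifies, with high probability, a generated tree whose error is within $o(1)$ of the best.

Friedgut's theorem [11] states that a function whose influences sum to at most $I$ is $\varepsilon$-close to a $2^{O(I/\varepsilon)}$-junta. Hence $\alpha(\mathcal C)=0$ for classes of bounded total influence, such as monotone decision lists and monotone DNF or CNF formulas of bounded width.

In contrast, monotone read-once DNF formulas and monotone threshold functions include asymptotically balanced functions with vanishing influences. By (1), both classes have $\alpha(\mathcal C)=1/2$. On these classes, no constant advantage over random guessing can be guaranteed in polynomial time.

## 6 Conclusion

We determined, up to the boundary value $\alpha(\mathcal C)$, which constant errors RLS-GP and the (1+1) GP can reach in polynomial time on a restriction-closed class of monotone targets. The result assumes subtree deletion, the empty initial tree, uniformly resampled polynomial training sets and $\ell\ge n$, and it allows irrelevant variables. In this setting, the systems achieve the accuracy of bounded-size programs and no more. Their known success on conjunctions and disjunctions does not extend even to read-once formulas with one layer of each operator.

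The proofs also identify the cause. When few variables cannot overturn the majority label, selection drives the program towards a constant function. The training set then rarely distinguishes nearby programs, and subtree deletion removes useful variables faster than they are found. The same mechanism keeps the tree small on these targets without any size limit.

Several questions remain open. Our results are asymptotic, and the constants in Section 3 are far too large to give bounds at practical problem sizes. We do not know whether Theorem 10(i) holds for RLS-GP with every polynomial training set size, or how to classify non-monotone classes and polynomially small errors. The lower bounds also do not cover the complete truth table, large initial trees, class-balanced fitness functions, or populations with crossover. The two families in Theorem 8 provide simple targets on which to test whether these features make GP provably stronger.
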